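# Rectilinear Concepts Are Hard for Nearest Neighbor: A Proof by Visibility

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Salzberg, Delcher, Heath, and Kasif found that the nearest-neighbor algorithm can need exponentially many examples to learn a rectilinear concept, even when a teacher chooses them. Their argument propagates pairs of examples across one face after another. We give a complete proof that needs no pairs, no face-by-face propagation, and no Voronoi diagrams. It rests on one fact: every point can see a nearest example. We obtain their bound $n^2/32$ for simple polygons with $n$ sides, and their bound $(kn/d)^d$ for polytopes with $n$ facets in $d$ dimensions, with the absolute constant $k=1/10$. Both lower bounds hold for every $\ell_p$ distance.**

*Keywords*— **nearest-neighbor, helpful teacher, rectilinear polytopes, visibility.**

## I. Introduction

A nearest-neighbor (NN) classifier stores labelled examples and gives each new point the label of the closest one. Salzberg, Delcher, Heath, and Kasif [1] asked how few examples will do when they are chosen by a teacher who knows the concept. As an illustration, suppose that a machine part is acceptable when each of $d$ measurements lies within its tolerance. The concept is a box, and $2d+1$ examples teach it: the center and its reflections in the facets.

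The main result of [1] is that this economy disappears without convexity, even if all facets remain parallel to the axes. For such concepts with $n$ facets:

- $(2n/d)^d$ examples always suffice, which is $n^2$ in the plane [1, Theorem 1 and Corollary 2.1].
- Some polygons require $n^2/32$ examples [1, Theorem 2].
- Some polytopes require $(kn/d)^d$ examples, for a constant $k>0$ [1, Corollary 2.2].

We prove all three statements. The first is easy, and we keep its original construction. Our contribution is the proof of the lower bounds.

The argument sketched in [1] is that an example near a stack of thin layers forces a pair of examples around the first face, then around the next, and so on. To complete it, one must show that such pairs exist, limit their drift from face to face, and prevent different chains of pairs from merging. Merging really can occur (Section V).

We avoid the chains by jumping directly into the desired layer. If the whole stack is thin, the point where we land is still close to the original example, so its own nearest example is also close. That example is visible from the landing point, and hence lies in the same layer. The faces in between play no part.

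## II. The best-case model

A *rectilinear polytope* $P\subset\mathbb R^d$ is a finite union of closed, full-dimensional, axis-parallel boxes. A *facet* is a maximal flat piece of its boundary with connected relative interior, so separate pieces of one hyperplane count separately. Our hard concepts are all topological balls; in the plane they are simple polygons.

Write $P^+=P$, and let $P^-$ be the closure of its complement. A training set consists of finitely many distinct points, called *examples*, each labelled $+$ or $-$. It *teaches* $P$ if, for every point $x$ off the boundary of $P$, each example nearest to $x$ has the correct label for $x$. We say that $P$ *requires* $N$ examples if no smaller training set teaches it.

Distances are Euclidean. A tie-breaking rule would not help the teacher: moving $x$ slightly toward one of its nearest examples makes that example the only nearest one.

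## III. What a nearest neighbor can see

Fix a training set that teaches $P$, and a label $\sigma\in\{+,-\}$.

*Observation 1:* Every point $x\in P^\sigma$ has a nearest example $s$, labelled $\sigma$, such that the segment $xs$ lies in $P^\sigma$. We say that $x$ *sees* $s$.

*Proof:* First let $x$ be off the boundary, and let $s$ be nearest to it. For any $y$ on $xs$ and any example $s'$,
$$|y-s'|\ \ge\ |x-s'|-|x-y|\ \ge\ |x-s|-|x-y|\ =\ |y-s|.$$
Thus $s$ is nearest to $y$ too, so $y$ either has label $\sigma$ or is on the boundary. If $x$ is on the boundary, approach it by a sequence of interior points of $P^\sigma$. One example serves infinitely many of them, and it serves $x$ in the limit. ■

### A. Related work

Observation 1 is the classical fact that nearest-neighbor regions are star-shaped. DiCicco, Podolskii, and Reichman [2] use a discrete version on the Boolean cube to force one example into each connected component of a concept; see also Anthony [3, Lemma 4.2]. Here it will force many examples into each layer.

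Our shapes are adapted from [1], where the arrangement of vertical and horizontal fingers is credited to Michael Goodrich. The idea of adding thin slices in each new dimension also comes from [1]. Edelsbrunner and Tan [4] use a similar stack of parallel edges in a lower bound for conforming Delaunay triangulations.

A related line of research seeks a Voronoi diagram that covers a given planar subdivision. Heath and Kasif [5] show that minimizing the number of sites is NP-hard. Banerjee et al. [6] and Aloupis et al. [7] give constructions, and Bishop [8] proves that $O(n^{2.5})$ sites suffice for $n$ vertices. We know of no proof of the rectilinear lower bounds besides the argument in [1]. No result of these papers is assumed below.

## IV. Learning rectilinear concepts

### A. The upper bound

The grid construction of [1] can be checked one coordinate at a time.

*Theorem 1:* Every rectilinear polytope with $n$ facets in $\mathbb R^d$ can be taught with at most $(2n/d)^d$ examples.

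*Proof:* Let $A_i$ be the set of numbers $a$ such that some facet lies in $x_i=a$. These hyperplanes cut space into open cells, each with a single correct label. Put $S_i=\{a\pm\delta:a\in A_i\}$, where $2\delta>0$ is smaller than every gap in every $A_i$. Use the correctly labelled examples $S_1\times\dots\times S_d$.

A nearest example is found by rounding each coordinate to a nearest element of $S_i$. This takes $x$ to a cell whose closure contains $x$, so the label is correct off the boundary. Since $\sum|A_i|\le n$, the arithmetic-geometric mean inequality gives $\prod 2|A_i|\le(2n/d)^d$. ■

### B. Polygons

Given integers $a\ge1$, $b\ge0$ and a thickness $w>0$, form a *comb* from three kinds of parts (Fig. 1):

- the *bar* $D$, which is $[0,3a+3]\times[0,w]$ together with the *bumps* $[3t-\frac12,3t+\frac12]\times[w,2w]$ for $t=1,\dots,a$;
- the *layers* $[0,3a+3]\times[3jw,(3j+1)w]$ for $j=1,\dots,b$;
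- the *spine* $[-1,0]\times[0,(3b+1)w]$.

The comb is a simple polygon with $4(a+b+1)$ sides.

```
   ###############################   layer 2
   ##
   ##
   ###############################   layer 1
   ##
   ##      ###    ###    ###
   ###############################   bar with bumps
  spine
```

Fig. 1. A comb with $a=3$ and $b=2$, stretched vertically.

*Observation 2:* A segment in $D$ that starts at $(3t,2w)$ stays within $|x_1-3t|\le1$.

*Proof:* To move sideways by more than $\frac12$, it must drop by at least $w$ over the first $\frac12$. To move by more than $1$, it would then have to drop below $x_2=0$. ■

*Theorem 2:* For every even $n\ge4$, some simple rectilinear polygon with $n$ sides requires at least $n^2/32$ examples.

*Proof:* Take a comb with $(3b+2)w<\frac12$, and any training set that teaches it. In the strip $0<x_1<3a+3$, the set $P^+$ has $b+1$ components and $P^-$ has $b+2$. Call these the *rows*. Each row meets every vertical line of the strip at some height in $[0,(3b+2)w]$. The *columns* are the $a$ disjoint substrips $|x_1-3t|<\frac32$. We find an example in each row of each column.

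The point $(3t,2w)$ sees a positive example $s$. A segment in the comb can leave the bar only at $x_1=0$, so Observation 2 gives $s\in D$ and $|s_1-3t|\le1$. Every row contains a point $x$ with $x_1=s_1$ and $|x-s|<\frac12$. By Observation 1, $x$ sees an example with the row's label at distance less than $\frac12$. The segment to this example stays in column $t$, and therefore in the row.

Rows with the same label are disjoint, so we have found $a(2b+3)$ distinct examples. There is one more, because the midpoint of the spine's left side sees a negative example, which must have $x_1\le-1$.

It remains to choose $a$ and $b$. For $n\ge8$, let $q=\lfloor n/4\rfloor$, $a=\lceil q/2\rceil$, and $b=\lfloor q/2\rfloor-1$. The comb has $4q$ sides. If $n=4q+2$, remove a tiny square from its lower left corner, which does not affect the argument. The number of examples is at least
$$a(2b+3)+1=\frac{q(q+1)}2+1>\frac{(4q+2)^2}{32}\ge\frac{n^2}{32}.$$
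For $n=4$ or $6$, any polygon needs $2>n^2/32$ examples. ■

### C. Polytopes

Fix $m\ge1$ and put $w_i=(13m)^{1-i}$. Stage 2 of the construction is the comb $P_2$ with $a=b=m$ and $w=w_2$. At stage $i\ge3$, let $B$ be the bounding box of $P_{i-1}$, and let $P_i\subset\mathbb R^i$ be the union of

- the *base* $P_{i-1}\times[0,w_i]$;
- the *layers* $B\times[3jw_i,(3j+1)w_i]$ for $j=1,\dots,m$;
- a new *spine*, swept out by moving the left facet of $B\times[0,(3m+1)w_i]$ one unit to the left.

Left and right always refer to $x_1$. The base and the layers are disjoint, and each is glued to the spine along a box-shaped facet. By induction, $P_i$ is a topological ball.

*Observation 3:* $P_d$ has at most $(4m+2)d$ facets.

*Proof:* $P_2$ has $8m+4$ sides. At stage $i$, each old facet thickens into one facet, except that the leftmost is replaced by the left facet of the new spine. The top and bottom of the base add two facets. Each layer adds four: its top, its bottom, its right end, and the strip of spine exposed below it.

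Nothing else is new. The top and bottom of the spine extend the top of the last layer and the bottom of the base. The remaining sides of the layers extend sides of the new spine, which in turn extend sides of the old spine. Each stage therefore adds at most $4m+2$ facets. ■

*Theorem 3:* For all $d\ge2$ and $m\ge1$, the polytope $P_d$ requires at least $m^d$ examples.

*Proof:* Regard every part made at stage $i$, including $P_i$ itself, as a subset of $P_d$ by taking its product with $[0,w_{i+1}]\times\dots\times[0,w_d]$. Let $P_1$ denote the bar, thickened in this way. The bar and the layers of all stages are pairwise disjoint closed sets, and all the spines lie in $x_1\le0$. Hence:

$(*)$ A segment in $P_d\cap\{x_1>0\}$ stays in the bar or layer where it starts.

Fix a training set that teaches $P_d$. We prove the following for $i=1,\dots,d$.

> $P_i$ contains $m^i$ examples that have first coordinate at least $w_i$ and are at distance at least $w_i$ from one another.

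For $i=1$, take the positive examples seen from $(3t,2w_2,0,\dots,0)$, for $t=1,\dots,m$. By $(*)$, each line of sight stays in the bar as long as $x_1>0$. Observation 2, applied to the first two coordinates, confines this part to $|x_1-3t|\le1$, so it is the whole line of sight. Since $w_1=1$, the claim follows.

Now let $i\ge2$ and put $r=3mw_i$, so that $w_{i-1}\ge4r+w_i$. Take one of the examples $s$ found in $P_{i-1}$, and any $j\in\{1,\dots,m\}$. Changing the $i$th coordinate of $s$ to $3jw_i$ gives a point $x$ in layer $j$ of stage $i$, with $|x-s|\le r$. By Observation 1, $x$ sees a positive example $s^{(j)}$ within distance $r$. The segment $xs^{(j)}$ lies within $2r$ of $s$, so its first coordinate is everywhere at least $w_{i-1}-2r\ge w_i$. By $(*)$, $s^{(j)}$ lies in layer $j$.

Two examples obtained from different $s$ are at least $w_{i-1}-4r\ge w_i$ apart. Two obtained from different $j$ lie in different layers, and so are at least $2w_i$ apart. This completes the induction. ■

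*Corollary 3.1:* For all $d\ge2$ and $n\ge2d$, some rectilinear polytope in $\mathbb R^d$ with at most $n$ facets requires at least $\left(\frac{n}{10d}\right)^d$ examples.

*Proof:* If $n<6d$, the bound is less than $1$ and a box will do. Otherwise take the largest $m$ with $(4m+2)d\le n$. Then $n<(4m+6)d\le10md$, so Observation 3 and Theorem 3 give the result. ■

## V. Separation and propagation

The induction in Theorem 3 records that the examples are far apart, and not only that they are numerous. A small example shows why this matters.

Consider two edges $[-1,1]\times\{0\}$ and $[-1,1]\times\{4\epsilon\}$, with $0<\epsilon<\frac12$. Let $U$ be any finite subset of $(-4\epsilon^2,4\epsilon^2)$ containing $0$. Place a pair $(u,\pm\epsilon)$ around the lower edge for every $u\in U$, and the single pair $(0,4\epsilon\pm\epsilon)$ around the upper edge. Label the points between the edges positive and the others negative.

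Along the lower edge the nearest examples always form a lower pair, and every lower pair takes part. Along the upper edge the single upper pair is always nearest, since
$$t^2+\epsilon^2<(t-u)^2+9\epsilon^2\qquad(|t|\le1,\ u\in U).$$
Thus any number of pairs on one face of a layer can give way to a single pair on the other, however thin the layer is. Since the teacher chooses examples after the thickness is fixed, a propagation argument has to exclude such clustering. In Theorem 3 the gaps between the layers of one stage exclude it at the next.

## VI. Conclusion

Table I collects the bounds. For $n\ge2d$, the hardest rectilinear concepts with at most $n$ facets need $(\Theta(n/d))^d$ examples, with constants independent of the dimension. In particular, taking $m=2$ gives a topological ball with at most $10d$ facets that requires $2^d$ examples.

TABLE I. Examples needed for the hardest rectilinear concepts.

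| Concept | Lower bound | Upper bound |
|---|---|---|
| Simple polygon, $n$ sides | $n^2/32$ | $n^2$ |
| Polytope in $\mathbb R^d$, at most $n$ facets | $(n/(10d))^d$ | $(2n/d)^d$ |
| The same, when $n=(4m+2)d$ | $(n/(4d)-1/2)^d$ | $(2n/d)^d$ |

The lower bounds use no reflections. They need only that distance comes from a norm in which the coordinate unit vectors have length $1$ and no coordinate of a vector exceeds its length in absolute value. With teaching defined as in Section II, they therefore hold unchanged for every $\ell_p$ distance, $1\le p\le\infty$. We leave open the best constants, even in the Euclidean plane.

## References

[1] S. Salzberg, A. Delcher, D. Heath, and S. Kasif, "Best-case results for nearest-neighbor learning", *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 17, no. 6, pp. 599–608, 1995.

[2] M. DiCicco, V. Podolskii, and D. Reichman, "Nearest neighbor complexity and Boolean circuits", arXiv:2402.06740, 2024.

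[3] M. Anthony, "Counting and covering in nearest-neighbour representations of Boolean functions", arXiv:2609.23094, 2026.

[4] H. Edelsbrunner and T. S. Tan, "An upper bound for conforming Delaunay triangulations", *Discrete & Computational Geometry*, vol. 10, pp. 197–213, 1993.

[5] D. Heath and S. Kasif, "The complexity of finding minimal Voronoi covers with applications to machine learning", *Computational Geometry: Theory and Applications*, vol. 3, pp. 289–305, 1993.

[6] S. Banerjee, B. B. Bhattacharya, S. Das, A. Karmakar, A. Maheshwari, and S. Roy, "On the construction of a generalized Voronoi inverse of a rectangular tessellation", in *Proc. 9th International Symposium on Voronoi Diagrams in Science and Engineering*, 2012, pp. 132–137.

[7] G. Aloupis, H. Pérez-Rosés, G. Pineda-Villavicencio, P. Taslakian, and D. Trinchet-Almaguer, "Fitting Voronoi diagrams to planar tesselations", *Lecture Notes in Computer Science*, vol. 8288, pp. 349–361, 2013.

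[8] C. J. Bishop, "Nonobtuse triangulations of PSLGs", *Discrete & Computational Geometry*, vol. 56, pp. 43–92, 2016; arXiv:2007.10041.
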